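# Policy Similarity Aggregation in LQR: A Lower Bound for Rotation-Equivariant Learners and a Separation from AdaGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregating observations that call for the same behavior is meant to stop a policy from relying on distractors. Agarwal et al. (2021) conjectured that in LQR with distractors, gradient descent with aggregation under their *policy similarity metric* (PSM) learns a policy independent of the distractors. We disprove this conjecture. More generally, for stable plants with isotropic initial states, we prove a regret lower bound for every rotation-equivariant learner, even one that knows the PSM exactly and outputs a nonlinear policy. The bound is tight up to a plant-dependent constant when the training observations span at most about half of the distractor space. On the original benchmark it exceeds 9, against a reported error of at most 0.03.

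We then show how aggregation can succeed nonetheless: it makes a coordinate-wise optimizer freeze the distractor weights. For a linear policy with a fixed readout, a small initialization and learning rate, and a large penalty, AdaGrad generalizes from two environments. With $n$ state dimensions and $m\gg n$ distractors of the same scale, equivariant learners need $\Theta(m/n)$ environments, and the same AdaGrad run fails without the penalty.

## 1 Introduction

An agent trained on a few environments can act on features that predict the right action only in those environments. For example, consider a linear quadratic regulator (LQR) whose observation contains a faint copy of the state and many distractors, which are different linear functions of the state in each environment (Song et al., 2020). Many policies are optimal during training, and most of them fail on new distractors.

Agarwal et al. (2021) address this by giving the same representation to observations at PSM distance zero. With two training environments, they report that the test error falls from about 25 to about 0.03. Their explanation is a conjecture: if the aggregation error is zero, the policy found by gradient descent does not depend on the distractors.

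We ask how far this approach can be taken, and find that the answer depends on a symmetry of the optimizer. Gradient descent on a dense, isotropically initialized first layer treats all orthonormal bases of the observation space alike. We call such learners *equivariant*. If the training observations leave some distractor direction unexplored, an equivariant learner has probability zero of returning a nonzero distractor-independent linear policy (Proposition 1). This refutes the conjecture. For stable plants and isotropic initial states, Theorem 1 bounds from below the regret of all equivariant learners, whatever their loss or policy class. It shows that the reported error is out of their reach (Section 5).

This leaves the question of how aggregation could help at all. A linear policy that is optimal in both training environments already gives paired observations the same action, so the penalty rules out no optimal policy. However, the *gradient* of the penalty is supported on the distractor coordinates. AdaGrad responds by lowering the step sizes of exactly those coordinates. We prove that this keeps the distractor weights small in any network with a dense first layer, given a small initialization and learning rate, and a penalty that is large relative to the accumulated task gradients (Theorem 2). For a linear policy with a fixed readout, we obtain an end-to-end guarantee on the nonconvex LQR objective (Theorem 3).

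Thus, in this setting, the penalty and the coordinate-wise optimizer each fail alone and succeed together (Corollary 1).

## 2 Preliminaries

**LQR with distractors.** The state $s_t\in\mathbb R^n$, with $n\ge2$, follows $s_{t+1}=As_t+Ba_t$, and the cost is $\sum_{t\ge0}(s_t^\top Qs_t+a_t^\top Ra_t)$. Throughout, $Q,R\succ0$ and $A$ has spectral radius less than one. The initial state is almost surely nonzero, has a rotation-invariant law, and satisfies $\mathbb E s_0s_0^\top=I$.

An environment is a matrix $W\in\mathbb R^{m\times n}$ with orthonormal columns, where $m>n$. In it the agent observes

$$o_t=O_Ws_t,\qquad O_W=\begin{bmatrix}\alpha W_c\\ W\end{bmatrix}.$$

The orthogonal matrix $W_c$ and the scale $\alpha\in(0,1]$ are shared by all environments. The training environments $W_1,\dots,W_N$ and the test environment $W$ are independent and Haar distributed. We write $O_i=O_{W_i}$.

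**Regret.** Let $P$ solve the Riccati equation, let $L_*$ be the optimal state-feedback gain, and put $M=R+B^\top PB$. Completing the square shows that every action sequence of finite cost satisfies

$$\text{cost}-s_0^\top Ps_0=\sum_{t\ge0}\|a_t-L_*s_t\|_M^2. \tag{1}$$

The regret $\mathrm{Reg}_W(\pi)$ is the expectation of the left side when $\pi$ acts in environment $W$. The first-step regret and the total regret of the zero policy are

$$\mathcal R_1=\|M^{1/2}L_*\|_F^2,\qquad \mathcal R_\infty=\sum_{t\ge0}\|M^{1/2}L_*A^t\|_F^2 .$$

**PSM aggregation.** The PSM compares the optimal actions taken from two observations now and in the future. Observations of the same state are at distance zero. When $L_*$ is injective, as in the benchmark, these are the only such pairs.

Write the first layer of the policy as $K_1=[C\ \ D]$, where $C$ reads the first $n$ coordinates and $D$ reads the distractors. For $N=2$, the aggregation penalty is

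$$\frac\lambda2\,\mathbb E\|K_1O_1s_0-K_1O_2s_0\|^2=\frac\lambda2\|D\Delta\|_F^2,\qquad \Delta=W_1-W_2. \tag{2}$$

The conjecture of Agarwal et al. concerns the linear policy $K=K_2K_1$. It asserts that gradient descent yields $K_2D=0$ whenever the aggregation error vanishes.

**Equivariant learners.** A learner receives $A,B,Q,R,\alpha$ and $O_1,\dots,O_N$. These determine the PSM between training observations and allow any training interaction to be simulated. The learner returns a policy, which may be randomized, nonlinear and history-dependent.

A learner is *equivariant* if, for every orthogonal $H$, the policy learned from $(HO_i)$ and fed observations $Ho$ has the same law as the policy learned from $(O_i)$ and fed $o$.

Consider a network whose dense first layer has a Gaussian or Haar-orthogonal initialization, and whose losses see observations only through that layer. Replacing $(O_i,K_1)$ by $(HO_i,K_1H^\top)$ preserves all activations and multiplies the first-layer gradient on the right by $H^\top$. Training is therefore equivariant whenever the first-layer update commutes with this multiplication. This includes gradient descent with momentum and weight decay, Muon, and full-matrix Shampoo. The loss may contain (2) or a contrastive PSM term, and later layers may use any optimizer.

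## 3 Limits of Equivariant Learning

We begin with the conjecture. All proofs are in the Appendix.

**Proposition 1** (No distractor-independent policy). *Let $m>Nn$. If an equivariant learner returns a linear policy $K$, then with probability one, either $K=0$ or some distractor column of $K$ is nonzero.*

This applies to every iterate of gradient descent and to its limit. It also applies if zero aggregation error is enforced by projecting the first layer after each step, since that projection is equivariant. Hence the conjectured conclusion fails almost surely whenever the learned policy is nonzero.

The conjecture was motivated by the bias of gradient descent toward small nuclear norm, but that bias points the wrong way. Projecting the rows of $K$ onto the span of the training observations preserves training behavior, and it strictly lowers the nuclear norm unless it leaves $K$ unchanged. This span contains no nonzero vector supported on the first $n$ coordinates (Section A.2).

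A policy might use the distractors and still perform well, perhaps after rescaling or a nonlinear correction. The next theorem quantifies how much such changes can achieve.

**Theorem 1** (Regret of equivariant learners). *Let $q=m-Nn$ and $\kappa_0=\alpha^4Nm/n$.*

*(a) If $q\ge5$, every equivariant learner satisfies*

$$\mathbb E\,\mathrm{Reg}_W\ \ge\ \frac{\mathcal R_1}{1+\kappa},\qquad \kappa=\alpha^4N\,\frac{(m-n-1)(m-2)(q-2)}{(n-1)(q-1)(q-4)} .$$

*This remains true if $\mathrm{Reg}_W$ is capped at $4n\|M^{1/2}L_*\|_{\rm op}^2$.*

*(b) Some equivariant learner has expected regret $\mathcal R_\infty/(1+\kappa_0)$. If $m\ge\max(2Nn,16)$, then $\kappa\le6\kappa_0$.*

*(c) If $(N-1)n\ge m$, some equivariant learner has zero regret almost surely.*

For a fixed plant with $L_*\ne0$ and $m\ge\max(2Nn,16)$, the best equivariant regret is therefore of order $1/(1+\alpha^4Nm/n)$. The capped version shows that the lower bound is not caused by rare unstable runs.

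The idea is that an equivariant policy can use a new observation only through inner products. Its inner products with the training observations contain a signal of size $\alpha^2$, together with chance overlaps between new and old distractors. The PSM does not remove these overlaps, because it is already determined by the training environments.

## 4 Aggregation with a Coordinate-wise Optimizer

We now fix $N=2$ and consider standard AdaGrad (Duchi et al., 2011). Each scalar weight $w$ with gradients $g_t$ is updated by

$$v_t=\delta^2+\sum_{\tau\le t}g_\tau^2,\qquad w_{t+1}=w_t-\eta\,g_t/\sqrt{v_t},$$

where $\delta>0$. The objective is a task loss $f$ plus the penalty (2). The first layer starts at $\sigma\Xi=\sigma[\Xi_c\ \ \Xi_d]$, and the learning rate is $\eta=\rho\sigma$. We assume

$$\mu:=\sigma_{\min}(\Delta)^2>0,\qquad 0<\rho\le\tfrac18\min_{i,j}\big|(\Xi_d\Delta\Delta^\top)_{ij}\big|, \tag{3}$$

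and define

$$\Gamma=\|\Xi\|_F+\frac{6\|\Xi_d\Delta\|_F^3}{\rho^2\mu^2}.$$

If $m\ge2n$ and $\Xi$ is Gaussian, then almost surely (3) holds for all small enough $\rho$. The algorithm is never told which coordinates are distractors.

**Theorem 2** (Aggregation freezes the distractor weights). *Assume (3). Let the rest of the network and the task loss be arbitrary, and let $b_t$ be the task gradient with respect to $D$ at step $t$. If*

$$\delta+\sum_{t\le T}\|b_t\|_F\le\lambda\eta, \tag{4}$$

*then*

$$\|D_0\|_F+\sum_{t\le T}\|D_{t+1}-D_t\|_F\le\Gamma\sigma,\qquad \sum_{t\le T}\|D_t\Delta\|_F\le2\Gamma\sigma .$$

The constant $\Gamma$ does not depend on $T$, $\lambda$, $\sigma$ or the task. The penalty acts on only $n$ of the $m$ distractor directions, yet the conclusion controls all of $D$. In particular, the first-layer outputs for a state $s$ differ by at most $2\Gamma\sigma\|s\|$ between any two environments, seen or unseen.

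This is an approximate replacement for the conjecture, and it covers the two-layer policy with both layers trained. For a run of given length with bounded or clipped task gradients, (4) holds once $\lambda$ is large enough.

We next show that the task is still learned, and that one finite $\lambda$ works for all time. Let $J(L)$ be the expected cost of the state feedback $L$. Take $K=K_2K_1$ with a fixed readout $K_2$ of full row rank; the choice $K_2=I$ gives a plain linear policy. Let

$$f=\tfrac12\big(J(KO_1)+J(KO_2)\big).$$

**Theorem 3** (Two environments suffice). *There are $c_0,c_1>0$, depending only on $A,B,Q,R,K_2,\delta$, with the following property. Assume (3), $\Gamma\sigma\le c_0$ and $\lambda\ge c_1\alpha^{-2}\eta^{-3}$. Then AdaGrad converges to a policy $K_\infty$ that is optimal in both training environments, and*

$$\sup_W\mathrm{Reg}_W(K_\infty)\le c_1(\Gamma\sigma)^2 .$$

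Deleting every coordinate on which paired observations differ would also solve this problem. The point of Theorem 3 is that an unmodified optimizer approximately carries out that rule. Without the penalty it does not.

**Proposition 2** (AdaGrad without aggregation). *Take the policy and task loss of Theorem 3, with $\lambda=0$. Suppose $\sigma_{\min}([W_1\ W_2])\ge\frac12$, and let $\omega\le1$ be the largest norm of a row of $W_1$ or $W_2$. There are $c_0,c_1>0$, with the same dependence as above, such that if $\eta\le c_0$ and $\sigma\|\Xi\|_F\le c_0$, then for all $t$,*

$$\|C_t-C_0\|_F\le c_1\sqrt{\eta+\omega^2}\,\log(1/\eta),\qquad \mathbb E_W\mathrm{Reg}_W\ge\|M^{1/2}(L_*-\alpha K_2C_tW_c)\|_F^2 .$$

Here the distractors fit the training environments before the useful weights have moved far. We combine the results in the regime $\alpha^2=n/m$, where every observation coordinate has the same mean square.

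**Corollary 1** (Separation). *Fix $K_2$, $\delta$ and a plant with $L_*\ne0$. Let $\alpha^2=n/m$ and $m\to\infty$.*

1. *Every equivariant learner has expected regret at least $(1-O(1/m))\mathcal R_1$ when $N=2$, and at least $\mathcal R_1/4$ when $N\le m/(2n)$. Zero regret is attainable when $N\ge m/n+1$.*
2. *Let $N=2$, let $\Xi$ be standard Gaussian, and set $\sigma=m^{-5}$, $\eta=m^{-7}/8$ and $\lambda=m^{23}$. With probability tending to one, AdaGrad converges, and its limit has regret $O_{\mathbb P}(m^{-2})$ uniformly over test environments.*
3. *With $\lambda=0$ and everything else as in (2) of this list, all iterates have $\mathbb E_W\mathrm{Reg}_W\ge\mathcal R_1-o_{\mathbb P}(1)$.*

The exponents show only that polynomial hyperparameters suffice. They are not practical recommendations.

## 5 The Original Benchmark: A Case Study

**Problem setup.** Agarwal et al. use $n=20$, $N=2$, $\alpha=0.1$ and $B=Q=R=I$, with $A$ equal to $0.8$ times an orthogonal matrix. Then $P=pI$, where $p^2-0.64p-1=0$. This gives

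$$\mathcal R_1=\frac{20\cdot0.64\,p^2}{1+p}\approx10.136,\qquad \mathcal R_\infty=\frac{\mathcal R_1}{0.36}\approx28.16 .$$

They do not specify the initial distribution. Our value of $\mathcal R_\infty$ agrees with the 28.2 reported for their $\ell_1$-regularized baseline, which suggests that their table uses our normalization. Including the factor $\frac12$ from their stated objective would halve our regret bounds.

| Number of distractors $m$ | 500 | 1000 | 10000 |
|---|---|---|---|
| Reported error, overparametrization | 25.8 | 24.9 | 24.9 |
| Reported error, PSM aggregation | 0.03 | 0.03 | 0.02 |
| **Lower bound for equivariant learners, $N=2$** | **10.08** | **10.02** | **9.16** |
| An equivariant learner with regret $\le0.05$ needs $N\ge$ | 25 | 50 | 441 |
| Zero regret is attainable with $N=$ | 26 | 51 | 501 |

*Table 1: The first two rows are from Agarwal et al. (2021). The others follow from Theorem 1.*

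**Interpretation.** The lower bound is more than 300 times the reported error. The cap in Theorem 1(a) equals $4\mathcal R_1$ here, so an equivariant learner has regret above 1 with probability greater than $1/5$. Under our assumption on initial states, plain gradient descent therefore cannot account for the reported results. Something in the experiment must have singled out the coordinate axes, or otherwise departed from this model. Section 4 gives one possible mechanism. We have not rerun the experiment and do not claim to have identified what happened in it.

**A test.** Multiply all observations by one Haar-random orthogonal matrix, shared across environments and hidden from the learner. This changes neither the control problem nor the PSM, but it makes every learner equivariant. Theorem 1 then applies to every method, including AdaGrad and Adam.

## 6 Related Work

The benchmark is due to Song et al. (2020), who proved a generalization gap for gradient descent on a linear policy in one-step LQR. Sonar et al. (2021) studied it with invariant policy optimization. Theorem 1 covers the infinite-horizon problem, arbitrary policies and auxiliary losses, and all equivariant learners. Lower bounds on the number of environments are known for empirical and invariant risk minimization in Gaussian classification models (Rosenfeld et al., 2021; Chen et al., 2021). The logarithmic upper bound of Chen et al. uses spurious features with full-rank covariance, whereas each environment here explores only $n$ distractor directions.

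Rotation invariance as an obstacle to learning goes back to Ng (2004) and Warmuth and Vishwanathan (2005), and was developed by Li et al. (2021). The closest argument to Theorem 1 is that of Warmuth et al. (2024), who reduce noisy sparse regression to a Bayesian problem on a sphere. We borrow this strategy. In our problem the observations are noiseless, and the effective noise comes from overlaps between environments. Lemma 1 is a spherical case of the van Trees method (Gill and Levit, 1995; Jupp, 2010).

Penalty (2) is a form of consistency regularization (Heinze-Deml and Meinshausen, 2021). The recent guarantees of Bai et al. (2025) for learning from invariant pairs assume that the pair differences span the unstable subspace. Theorem 3 needs only $n$ of its $m$ dimensions, at the price of assuming that it is aligned with the coordinates.

Coordinate-wise optimizers are known to generalize worse than equivariant ones on several problems (Wilson et al., 2017; Warmuth et al., 2024; Singh, 2026), and Proposition 2 is in that spirit. We know of no earlier result in which a consistency penalty reverses this ordering by acting on the preconditioner. Our bounds on the accumulators use standard ideas from the analysis of AdaGrad (Ward et al., 2019; Traoré and Pauwels, 2021).

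## 7 Conclusion

In LQR with distractors, exact knowledge of behavioral similarity does not let an equivariant learner escape Theorem 1, and the conjecture of Agarwal et al. is false. Aggregation can still be decisive, through the step sizes of a coordinate-wise optimizer.

The positive results have limits. They require coordinates that are exactly invariant across environments, and the convergence guarantee requires a fixed readout. They also use the fact that AdaGrad's accumulators never decrease, so they do not cover Adam.

## References

- R. Agarwal, M. C. Machado, P. S. Castro, M. G. Bellemare. Contrastive behavioral similarity embeddings for generalization in reinforcement learning. ICLR, 2021.
- R. Bai, E. Currie, Y. Ji, M. Kim, Z. Zhou, D. I. Inouye. GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843, 2025 (revised version).
- J. Bu, A. Mesbahi, M. Fazel, M. Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921, 2019.
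- Y. Chen, E. Rosenfeld, M. Sellke, T. Ma, A. Risteski. Iterative feature matching: Toward provable domain generalization with logarithmic environments. arXiv:2106.09913, 2021.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.
- R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.
- C. Heinze-Deml, N. Meinshausen. Conditional variance penalties and domain shift robustness. Machine Learning, 2021.
- P. Jupp. A van Trees inequality for estimators on manifolds. Journal of Multivariate Analysis, 2010.
- Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.
- A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML, 2004.
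- E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. ICLR, 2021.
- D. Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136, 2026.
- A. Sonar, V. Pacelli, A. Majumdar. Invariant policy optimization: Towards stronger generalization in reinforcement learning. L4DC, 2021.
- X. Song, Y. Jiang, S. Tu, Y. Du, B. Neyshabur. Observational overfitting in reinforcement learning. ICLR, 2020.
- C. Traoré, E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. Operations Research Letters, 2021.
- R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. ICML, 2019.
- M. Warmuth, W. Kotłowski, M. Jones, E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.
- M. Warmuth, S. V. N. Vishwanathan. Leaving the span. COLT, 2005.
- A. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. NeurIPS, 2017.

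# Appendix

## A Proofs

We use the following notation.

- Matrix norms are Frobenius norms unless marked otherwise, and $\odot$ is the entrywise product.
- $U=\begin{bmatrix}W_c\\0\end{bmatrix}$, $V_i=\begin{bmatrix}0\\W_i\end{bmatrix}$, and $V'=\begin{bmatrix}0\\W\end{bmatrix}$ for the test environment.
- $k=Nn$, and $\mathbf 1\in\mathbb R^{k\times n}$ is a stack of $N$ identity matrices.
- $V=[V_1\cdots V_N]$, $G=V^\top V$, and $O=[O_1\cdots O_N]=\alpha U\mathbf 1^\top+V$.

Since $m>n$, the environments range over a connected real-analytic manifold. A full-rank condition that holds for one choice of environments therefore holds almost surely. In particular, $G$ is almost surely invertible when $k\le m$.

### A.1 Technical lemmas

**Lemma 1.** *Let $q=m-k\ge5$, and let $\zeta$ consist of the first $k$ coordinates of a uniform unit vector in $\mathbb R^m$. Let $u$ be an independent uniform unit vector in $\mathbb R^n$, and fix $\Phi\in\mathbb R^{k\times n}$. Every estimator $\hat u$ based on $z=\Phi u+\zeta$ satisfies*

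$$\mathbb E\|\hat u-u\|^2\ge\Big(1+\frac{\mathcal I\,\|\Phi\|^2}{n(n-1)}\Big)^{-1},\qquad \mathcal I=\frac{(m-2)(q-2)}{q-4}.$$

*Proof.* The density of $\zeta$ is $\varphi(\zeta)\propto(1-\|\zeta\|^2)_+^{(q-2)/2}$. It is $C^1$, and its gradient vanishes wherever it does. Also $X=\|\zeta\|^2$ has law $\mathrm{Beta}(k/2,q/2)$. Hence

$$\mathbb E\|\nabla\log\varphi(\zeta)\|^2=(q-2)^2\,\mathbb E\frac{X}{(1-X)^2}=(q-2)^2\frac{k(m-2)}{(q-2)(q-4)}=k\mathcal I .$$

By rotation invariance, the second moment matrix of $\nabla\log\varphi(\zeta)$ is $\mathcal I$ times the identity.

Let $\psi=-(I-uu^\top)\Phi^\top\nabla\log\varphi(\zeta)$, which is the spherical gradient of $u\mapsto\log\varphi(z-\Phi u)$. Then $\psi\perp u$, and

$$\mathbb E\|\psi\|^2=\mathcal I\,(1-1/n)\,\|\Phi\|^2 .$$

We may take $\hat u$ to be the posterior mean, which is bounded. For a fixed vector $w$ and a $C^1$ function $\phi$ on the sphere, the divergence theorem gives

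$$\int\langle w,\nabla\phi\rangle\,du=(n-1)\int\langle w,u\rangle\,\phi\,du .$$

Apply this with $w=\hat u(z)$ and $\phi(u)=\varphi(z-\Phi u)$, and integrate over $z$. The result is $\mathbb E\langle\hat u,\psi-(n-1)u\rangle=0$. Since $\psi\perp u$, it follows that

$$\mathbb E\langle\hat u-u,\ \psi-(n-1)u\rangle=n-1 .$$

Cauchy–Schwarz now gives $(n-1)^2\le\mathbb E\|\hat u-u\|^2\,\big(\mathbb E\|\psi\|^2+(n-1)^2\big)$, which is the claim. ∎

**Lemma 2.** *If $q=m-k\ge2$, then $\mathbb E\operatorname{tr}(\mathbf 1^\top G^{-1}\mathbf 1)=Nn\,(m-n-1)/(q-1)$.*

*Proof.* A diagonal entry of $G^{-1}$ is the inverse squared distance from one column of $V$ to the span of the others.

Condition on the other columns. The chosen column is then a uniform unit vector in the space of dimension $m-n+1$ orthogonal to the remaining columns of its own block. The orthogonal complement of all the other columns is a subspace of that space, of dimension $q+1$. So the squared distance has law $\mathrm{Beta}(\frac{q+1}2,\frac{k-n}2)$, read as the constant 1 when $N=1$. Its inverse has mean $(m-n-1)/(q-1)$.

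The off-diagonal blocks of $G^{-1}$ are integrable because $G^{-1}\succ0$. They have mean zero by the symmetry $V_i\mapsto-V_i$. ∎

From here on, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $A,B,Q,R,K_2,\delta$.

We use the following published facts (Fazel et al., 2018; Bu et al., 2019). The function $J$ is smooth on the open set of stabilizing gains and has compact sublevel sets. For $J_*=J(L_*)$, every stabilizing $L$ satisfies $J(L)-J_*\lesssim\|\nabla J(L)\|^2$.

Let $\mathcal K=\{L:J(L)\le2J(0)+2\}$. Fix $r_0>0$ such that the closed $r_0$-neighbourhood $\mathcal K^+$ of $\mathcal K$ consists of stabilizing gains.

**Lemma 3.** *On $\mathcal K^+$, the gradient and Hessian of $J$ are bounded, and*

$$\|L-L_*\|^2\asymp J(L)-J_*\asymp\|\nabla J(L)\|^2 .$$

*Proof.* Boundedness follows from compactness. The first term of (1) gives $\|L-L_*\|^2\lesssim J(L)-J_*$, and the cited inequality gives $J(L)-J_*\lesssim\|\nabla J(L)\|^2$. Finally, $\|\nabla J(L)\|\lesssim\|L-L_*\|$ by smoothness, compactness and $\nabla J(L_*)=0$. ∎

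### A.2 Equivariant learners

**Proof of Proposition 1.** Condition on training environments for which $G$ is invertible, and let $\mathcal S$ be the column space of $O$. If $Oc\in\operatorname{span}U$, then $Vc=0$, so $c=0$. Thus $\mathcal S\cap\operatorname{span}U=\{0\}$ and $\dim\mathcal S^\perp=m+n-k>n$.

An orthogonal map $H$ that fixes $\mathcal S$ pointwise leaves the training data unchanged. By equivariance, $KH$ and $K$ have the same law. So the projection of each row of $K$ onto $\mathcal S^\perp$ has a rotation-invariant law on $\mathcal S^\perp$.

Suppose a row is nonzero and has no distractor entries. Then it lies in $\operatorname{span}U$. Its projection is therefore a nonzero element of a fixed subspace of $\mathcal S^\perp$ of dimension at most $n$. This event has probability zero. ∎

**Proof of Theorem 1(a).** By equivariance, the conditional law of the first action $a_0$ given $(O,o_0)$ is unchanged when $O$ and $o_0$ are rotated together. Two tuples of vectors with the same Gram matrix differ by an orthogonal map. Hence $a_0$ is conditionally independent of $s_0$ given the Gram matrix of $(O,o_0)$.

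Write $s_0=ru$ with $r=\|s_0\|$. The Gram matrix consists of

$$O^\top O=\alpha^2\mathbf 1\mathbf 1^\top+G,\qquad \|o_0\|^2=(1+\alpha^2)r^2,\qquad O^\top o_0=r(\alpha^2\mathbf 1u+V^\top V'u).$$

It therefore carries the same information as $(G,r,z)$, where

$$z=r^{-1}G^{-1/2}O^\top o_0=\Phi u+\zeta,\qquad \Phi=\alpha^2G^{-1/2}\mathbf 1,\qquad \zeta=(VG^{-1/2})^\top V'u .$$

The vector $V'u$ is uniform on the unit sphere of the distractor space and independent of $(V,r,u)$. The matrix $VG^{-1/2}$ has orthonormal columns in that space. So $\zeta$ has the law in Lemma 1 and is independent of $(G,r,u)$.

Let $e=s_0-\mathbb E[s_0\mid G,r,z]$. Apply Lemma 1 conditionally on $(G,r)$, and then Jensen's inequality and Lemma 2. Since $r$ is independent of $G$ and $\mathbb Er^2=n$,

$$\mathbb E\|e\|^2\ge n\Big(1+\frac{\mathcal I\,\mathbb E\|\Phi\|^2}{n(n-1)}\Big)^{-1}=\frac n{1+\kappa}.$$

For an orthogonal $n\times n$ matrix $H$, the substitution $(W_i,W,u)\mapsto(W_iH^\top,WH^\top,Hu)$ preserves the joint law. It transforms $(G,r,z)$ bijectively and sends $e$ to $He$. Hence $\mathbb E\,ee^\top$ is a multiple of the identity. By (1) and conditional independence,

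$$\mathbb E\,\mathrm{Reg}_W\ge\mathbb E\|a_0-L_*s_0\|_M^2\ge\mathbb E\|L_*e\|_M^2\ge\frac{\mathcal R_1}{1+\kappa}. \tag{5}$$

The first inequality is trivial for trajectories of infinite cost.

For the capped version, let $a_0'$ be the $M$-projection of $a_0$ onto the convex set $\{L_*s:\|s\|\le r\}$, which contains $L_*s_0$. Then

$$\|a_0'-L_*s_0\|_M^2\le\min\big\{\|a_0-L_*s_0\|_M^2,\ 4r^2\|M^{1/2}L_*\|_{\rm op}^2\big\}.$$

Given the learned policy and $W$, the mean of the left side is at most the capped regret. Since $r$ is a function of the Gram matrix, the last two inequalities of (5) also apply to $a_0'$. ∎

**Proof of Theorem 1(b) and (c).** Let $\bar O$ and $\bar V$ be the averages of the $O_i$ and the $V_i$. Then

$$\alpha^{-2}\bar O^\top o_0=s_0+\alpha^{-2}\bar V^\top V's_0 .$$

The last term has mean zero given $s_0$. Since $\mathbb E\bar V^\top\bar V=I/N$, its covariance is $\alpha^{-4}\frac{n}{mN}I=I/\kappa_0$. Consequently, the estimate

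$$\hat s=\frac{\kappa_0}{1+\kappa_0}\,\alpha^{-2}\bar O^\top o_0$$

has error covariance $I/(1+\kappa_0)$.

Play $a_t=L_*(A+BL_*)^t\hat s$. This defines an equivariant learner with finite cost, and $a_t-L_*s_t=L_*A^t(\hat s-s_0)$. By (1), its expected regret is $\mathcal R_\infty/(1+\kappa_0)$.

If $m\ge\max(2Nn,16)$, then $q\ge m/2\ge8$, and

$$\frac\kappa{\kappa_0}=\frac n{n-1}\cdot\frac{m-n-1}{q-1}\cdot\frac{m-2}m\cdot\frac{q-2}{q-4}\le2\cdot2\cdot1\cdot\tfrac32=6 .$$

For (c), the differences $W_i-W_1$ almost surely span $\mathbb R^m$. Indeed, they do so when $W_2=-W_1$ and the remaining environments cover the other directions. The projection $\Pi$ onto the orthogonal complement of the columns of the $O_i-O_1$ then equals $UU^\top$. The equivariant choice $K=\alpha^{-2}L_*O_1^\top\Pi$ satisfies $KO_W=L_*$ for every $W$. ∎

### A.3 AdaGrad

Write $Y_t=D_t\Delta$ and $d_t=\|D_{t+1}-D_t\|$. Note that $\|\Delta\|_{\rm op}\le2$, so $\mu\le4$.

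**Proof of Theorem 2.** Put $e_t=b_t/\lambda$. The update is

$$D_{t+1}=D_t-\beta_t\odot(Y_t\Delta^\top+e_t),\qquad \beta_t=\eta\lambda/\sqrt{v_t}\quad\text{entrywise},$$

and (4) reads $\delta/\lambda+\sum_{t\le T}\|e_t\|\le\eta$.

*Step 1: the step sizes are small.* By (3), each entry of $Y_0\Delta^\top$ has magnitude at least $8\eta$. So each entry of $Y_0\Delta^\top+e_0$ has magnitude at least $4\eta$. The accumulators never decrease, so every entry of every $\beta_t$ is at most $\frac14$. Also $y:=\|Y_0\|\ge\frac12\|Y_0\Delta^\top\|\ge4\eta$.

*Step 2: the aggregation error is summable.* Let $\beta$ be the smallest entry of $\beta_T$. For $t\le T$, the linear map $\mathcal P_t(Y)=(\beta_t\odot Y\Delta^\top)\Delta$ is self-adjoint. It satisfies

$$\langle Y,\mathcal P_tY\rangle=\sum_{i,j}(\beta_t)_{ij}(Y\Delta^\top)_{ij}^2\in\big[\beta\mu\|Y\|^2,\ \|Y\|^2\big].$$

Since $Y_{t+1}=(I-\mathcal P_t)Y_t-(\beta_t\odot e_t)\Delta$, we obtain

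$$\|Y_{t+1}\|\le(1-\beta\mu)\|Y_t\|+\tfrac12\|e_t\| .$$

With $\bar y=9y/8\ge y+\eta/2$, this gives

$$\max_{t\le T}\|Y_t\|\le\bar y,\qquad\sum_{t\le T}\|Y_t\|\le\frac{\bar y}{\beta\mu},\qquad\sum_{t\le T}\|Y_t\|^2\le\frac{\bar y^2}{\beta\mu}.$$

*Step 3: the step sizes are not too small.* At the entry attaining $\beta$, the triangle inequality gives

$$\frac\eta\beta=\frac{\sqrt{v_T}}\lambda\le\frac\delta\lambda+\sum_{t\le T}\|e_t\|+2\Big(\sum_{t\le T}\|Y_t\|^2\Big)^{1/2}\le\eta+\frac{2\bar y}{\sqrt{\beta\mu}} .$$

Since $\eta\le\eta/(4\beta)$, this rearranges to $\beta\ge\eta^2\mu/(9y^2)$.

*Step 4: the path is short.* Let

$$\Lambda=\frac{y^3}{\eta^2\mu^2}=\frac{\sigma\|\Xi_d\Delta\|^3}{\rho^2\mu^2}.$$

By Step 1, $\Lambda\ge4\eta$. Steps 2 and 3 give $\sum_{t\le T}\|Y_t\|\le\frac{81}8\Lambda\le2\Gamma\sigma$. Finally,

$$\sum_{t\le T}d_t\le\tfrac14\Big(2\sum_{t\le T}\|Y_t\|+\eta\Big)\le\tfrac{81}{16}\Lambda+\tfrac1{16}\Lambda\le6\Lambda .$$

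Adding $\|D_0\|\le\sigma\|\Xi\|$ completes the proof. ∎

The inequality $\Lambda\ge4\eta$ uses only (3). It shows that $\eta\le\Gamma\sigma$, which we use next.

**Proof of Theorem 3.** The two training gains are $L_i=K_2(\alpha CW_c+DW_i)$. Let $\varepsilon=f-J_*\ge0$. The penalty does not involve $C$, and the task gradients with respect to $C$ and $D$ are

$$F=\frac\alpha2K_2^\top\big(\nabla J(L_1)+\nabla J(L_2)\big)W_c^\top,\qquad b=\frac12K_2^\top\sum_{i=1,2}\nabla J(L_i)W_i^\top .$$

By Lemma 3, $\|F\|+\|b\|\lesssim\sqrt\varepsilon$ whenever both gains lie in $\mathcal K^+$.

We prove by induction on $T$ that both gains lie in $\mathcal K$ at all times $t\le T$ and that (4) holds. Initially the gains have norm $O(c_0)$. For small $c_0$ we therefore have $f_0\le J(0)+\frac12$, so both gains lie in $\mathcal K$. Also $\|b_0\|\lesssim1$ and $\lambda\eta\ge c_1$, so the case $T=0$ holds for large $c_1$.

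Assume the claim for $T$. Theorem 2 gives

$$\sum_{t\le T}(d_t+\|Y_t\|)\le3\Gamma\sigma\le3c_0 .$$

Each entry of $C$ moves by at most $\eta\le c_0$ per step, and $L_1-L_2=K_2Y$. Hence, for small $c_0$, all line segments used below have their gains in $\mathcal K^+$.

*Step 1: the gains stay in $\mathcal K$.* Split each update into the move of $C$ followed by the move of $D$. Let $\varepsilon_t'$ be the value of $\varepsilon$ between the two moves. The entrywise step sizes $\nu_t$ of $C$ are at most $\eta/\delta$. For small $c_0$, the descent lemma and the bound on $\nabla J$ give

$$\varepsilon_t'\le\varepsilon_t-\tfrac12\langle\nu_t,F_t\odot F_t\rangle,\qquad\varepsilon_{t+1}\le\varepsilon_t'+O(d_t).$$

Summing over $t\le T$,

$$\varepsilon_{T+1}+\tfrac12\sum_{t\le T}\langle\nu_t,F_t\odot F_t\rangle\le\varepsilon_0+O(c_0). \tag{6}$$

Thus $f_{T+1}\le J(0)+1$. Since $J\ge0$, both gains at time $T+1$ lie in $\mathcal K$.

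*Step 2: the weights $C$ are not frozen.* Each entry of $C$ contributes at least

$$\eta\,\frac{v_T-\delta^2}{\sqrt{v_T}}\ge\eta(\sqrt{v_T}-\delta)$$

to the sum in (6). Hence $\sqrt{v_T}\lesssim1/\eta$, and every entry of $\nu_t$ is $\gtrsim\eta^2$ for $t\le T$.

*Step 3: the task gradients are summable.* The matrix $K_2^\top$ is injective, so $\|\nabla J(L_1)+\nabla J(L_2)\|\lesssim\|F_t\|/\alpha$. The Hessian bound gives $\|\nabla J(L_1)-\nabla J(L_2)\|\lesssim\|Y_t\|$. By Lemma 3,

$$\varepsilon_t\lesssim\alpha^{-2}\|F_t\|^2+\|Y_t\|^2 .$$

With Steps 1 and 2, this yields $\varepsilon_t'\le(1-2\theta)\varepsilon_t+O(\|Y_t\|^2)$ for some $\theta\asymp\alpha^2\eta^2$ with $\theta\le\frac12$.

Since $\|b\|\lesssim\sqrt\varepsilon$, the function $\sqrt\varepsilon$ is $O(1)$-Lipschitz along the move of $D$. Therefore

$$\sqrt{\varepsilon_{t+1}}\le(1-\theta)\sqrt{\varepsilon_t}+O(\|Y_t\|+d_t).$$

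Summing gives

$$\sum_{t\le T+1}\|b_t\|\lesssim\sum_{t\le T+1}\sqrt{\varepsilon_t}\lesssim\alpha^{-2}\eta^{-2}.$$

The implied constants do not depend on $T$ or $c_1$. Since $\lambda\eta\ge c_1\alpha^{-2}\eta^{-2}$, a large enough $c_1$ gives (4) at time $T+1$. This completes the induction.

*Step 4: the limit.* We now know that $\sum_t\sqrt{\varepsilon_t}<\infty$. So $C_t$ converges, because its steps are at most $(\eta/\delta)\|F_t\|$, and both gains tend to $L_*$. By Theorem 2, $D_t$ converges and $\|D_\infty\|\le\Gamma\sigma$. For any environment $W$,

$$K_\infty O_W-L_*=K_2D_\infty(W-W_1)$$

has norm $O(\Gamma\sigma)$. For small $c_0$ this gain lies in $\mathcal K^+$, and Lemma 3 bounds its regret by $O((\Gamma\sigma)^2)$. ∎

**Proof of Proposition 2.** All step sizes are at most $\eta/\delta$, so a step taken from gains in $\mathcal K$ has norm $O(\eta)$. For small $c_0$, induction and the descent lemma show that the gains stay in $\mathcal K$ and that

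$$\varepsilon_{t+1}\le\varepsilon_t-\tfrac12\langle\nu_t^D,b_t\odot b_t\rangle, \tag{7}$$

where $\nu_t^D$ holds the step sizes of $D$. The assumption on $[W_1\ W_2]$ and Lemma 3 give $\|b_t\|^2\gtrsim\varepsilon_t$. Each entry of $b_t$ is $O(\omega\sqrt{\varepsilon_t})$.

Let $Z=\sum_{t\le T}\varepsilon_t$. The accumulators of $D$ satisfy $\sqrt{v_T}\lesssim1+\omega\sqrt Z$. Summing (7) gives $\eta Z\lesssim1+\omega\sqrt Z$, so $Z\lesssim1/\eta+\omega^2/\eta^2$. It follows that $\sqrt{v_T}\lesssim1+\omega^2/\eta$ for every $T$. Thus every entry of $\nu_t^D$ is $\gtrsim1/\tau$, where

$$\tau=\frac{\eta+\omega^2}{\eta^2}\in[\eta^{-1},\,2\eta^{-2}].$$

By (7), $\sqrt{\varepsilon_t}\lesssim e^{-ct/\tau}$ for some $c\asymp1$.

Now fix an entry of $C$, with gradients $g_t=O(e^{-ct/\tau})$ and accumulator $v_t$. Let $T_1=\lceil c^{-1}\tau\log\tau\rceil$. The tail satisfies $\sum_{t\ge T_1}|g_t|/\sqrt{v_t}\lesssim1$. For the remaining terms, use Cauchy–Schwarz and $g_t^2/v_t\le\log(v_t/v_{t-1})$, with $v_{-1}=\delta^2$:

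$$\sum_{t<T_1}\frac{|g_t|}{\sqrt{v_t}}\le\sqrt{T_1\log(v_{T_1}/\delta^2)}\lesssim\sqrt\tau\log\tau .$$

The entry therefore moves by $O(\eta\sqrt\tau\log\tau)=O\big(\sqrt{\eta+\omega^2}\log(1/\eta)\big)$ in total. The number of entries of $C$ does not depend on $m$, so the first claim follows.

The second claim follows from the first term of (1), Jensen's inequality and $\mathbb EW=0$. ∎

**Proof of Corollary 1.** Here $\kappa_0=Nn/m$, so part 1 follows from Theorem 1.

For part 2, we have $\mathbb E\|W_1^\top W_2\|^2=n^2/m$. Hence $\mu\to2$ and $\sigma_{\min}([W_1\ W_2])\to1$ in probability.

Let $\Delta_j$ be row $j$ of $\Delta$. Given the environments, each entry in column $j$ of $\Xi_d\Delta\Delta^\top$ is a centered Gaussian with standard deviation at least $\sqrt\mu\,\|\Delta_j\|$. The first two coordinates of a row of $W_1$ have joint density at most $m$. By independence of $W_1$ and $W_2$, the same holds for $\Delta_j$. Splitting the integral at radius $m^{-1/2}$ gives $\mathbb E\|\Delta_j\|^{-1}\lesssim\sqrt m$.

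By a union bound, the probability that $\mu\ge1$ and some entry has magnitude below $m^{-2}$ is $O(m\cdot m^{-2}\cdot\sqrt m)$, which tends to zero. So (3) holds for $\rho=m^{-2}/8$ with probability tending to one.

Next, $\|\Xi\|=O_{\mathbb P}(\sqrt m)$ and $\|\Xi_d\Delta\|=O_{\mathbb P}(1)$. Thus $\Gamma=O_{\mathbb P}(m^4)$ and $\Gamma\sigma=O_{\mathbb P}(1/m)$. Since $\alpha^{-2}\eta^{-3}=O(m^{22})$, Theorem 3 applies and proves part 2.

For part 3, the hypotheses of Proposition 2 hold with probability tending to one. It gives $\sup_t\alpha\|C_t\|=O_{\mathbb P}(m^{-1/2}\log m)$. Its regret bound is therefore $\mathcal R_1-o_{\mathbb P}(1)$, uniformly in $t$. ∎
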